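\documentclass[11pt, letterpaper]{amsart}
\usepackage{amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Price Impact and the Value of Private Information]{Price Impact and the Value of Private Information: A Short Proof of the Anthropelos--Robertson Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Anthropelos and Robertson study a one-period CARA-normal market with a strategic insider, price-taking uninformed traders, noise traders and Pareto optimal endowments. Their main theorem says that in the linear price-impact equilibrium, the insider's ex-ante utility strictly increases with the precision of her signal. Their proof differentiates the root of a cubic and ends with a sign check on the coefficients of a sixth-degree polynomial. We give a short proof, for all parameter values, that uses no derivatives. A better signal raises the equilibrium price impact, and the theorem follows once the quantity that determines utility is written as a weighted average. The equilibrium and the utility formula are derived from the model. The result carries over to several assets when the precision matrix of the signal is a scalar multiple of that of the payoff.
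\end{abstract}

\maketitle

\section*{Introduction}

A trader who improves her private information also changes the market in which she uses it, because her counterparties learn from the price and adjust their demands. In the competitive economy of \cite{GS80}, this response can be so strong that a better signal leaves her worse off.

\cite{AR} showed that this cannot happen in a one-period CARA-normal market where a single insider accounts for her linear price impact, the uninformed traders take prices as given, and endowments are Pareto optimal. By their main result (Theorem 3.2 there), the insider's ex-ante certainty equivalent is strictly increasing in her signal precision $p$. The certainty equivalent is an increasing function of
\[
\phi=\frac{\kappa p(1+p)+y^2}{\kappa(1+p)(1+2y)},
\]
where $\kappa>0$ is a market parameter and $y=y(p)$ is the positive root of a cubic equation.

The original proof is the only one we know of. It differentiates the cubic implicitly, applies the chain rule, and reparametrizes so that $\kappa$ becomes a function of the root. The numerator of $\phi'$ is then a polynomial of degree six whose coefficients depend on two further parameters. These coefficients are not displayed, and the reader is left to verify that each is positive. Our purpose is to replace this computation by an argument that can be checked at sight.

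\subsection*{Methodology and Main Contributions}

We take as the unknown the price impact $m=y/(1+p)$. With $a$ the ratio of the two risk tolerances and $t=1/(1+y)$, the cubic reads
\[
m-a=\kappa p\,t\,(1+at).
\]
The right side falls with $m$, which gives existence and uniqueness of the root. A one-line identity shows that it rises with $p$ when $m>a$ is held fixed, so the equilibrium price impact increases with precision. We then write
\[
\kappa\phi=(1-w)\,b+w\,m,\qquad b=\frac{m-a}{1+at},\qquad w=\frac{y}{1+2y}.
\]
This is an average of two numbers $b<m$. As $p$ grows, both numbers increase and the weight moves toward the larger one. Hence the average increases, which is Theorem \ref{T:mono}.

The same formulas give the exact range of $\phi$ (Corollary \ref{C:range}). No result of \cite{AR} is assumed. In particular, we also prove their existence theorem (Theorem \ref{T:eq}) and their formula for the insider's certainty equivalent (Proposition \ref{P:CE}).

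\subsection*{Connection with the related literature}

The model, the cubic, the equilibrium, the utility formula and the monotonicity of $\phi$ are all due to \cite{AR}. Our derivation of the equilibrium and of the utility formula is a condensed version of theirs, including the change of measure. What is new is the proof of monotonicity, together with its by-products.

The insider conditions on the price, as in \cite{Kyle89} and \cite{RV94}. Related models of a single insider facing competitive outsiders are studied by \cite{Leland92} and, with a noisy signal, by \cite{Repullo99}. Describing an equilibrium through its price impact goes back to \cite{Kyle85}. In his one-period risk-neutral model, price impact and expected insider profit are both proportional to the standard deviation of the insider's forecast, so monotonicity can be read from a closed form. Finally, comparing the solutions of two equations by comparing the equations is a standard device of monotone comparative statics; see \cite{MR94}.

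\subsection*{Structure of the paper}

Section \ref{S:eq} describes the market and its equilibrium, Section \ref{S:utility} states the monotonicity theorem, and Section \ref{S:intuition} interprets the argument. Appendix \ref{A:general} treats several assets, and Appendix \ref{A:proofs} contains the proofs. For the monotonicity of $\phi$ alone, one needs only the proofs of Proposition \ref{P:root} and Theorem \ref{T:mono}.

\section{The Equilibrium}\label{S:eq}

\subsection*{Model and Uncertainty}

There is one trading date, a riskless asset with price and payoff $1$, and a risky asset with payoff $X$ and supply $\Pi\in\RR$. An insider $I$ observes $G=X+Z_I$, and noise traders demand $Z_N$ shares. The variables
\[
X\sim N(0,1),\qquad Z_I\sim N(0,1/p),\qquad Z_N\sim N(0,1/p_N)
\]
are independent, and $p,p_N>0$.\footnote{Our $p$, $m$ and $\phi$ are the $p_I$, $M_{p,\iota}$ and $\phi_\iota$ of \cite{AR}.} A representative uninformed trader $U$ observes only the price $S$. The two traders have exponential utility with risk tolerances $\alpha_I,\alpha_U>0$. We set
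\[
\kappa:=\alpha_I^2p_N,\qquad
\lambda:=\frac{\alpha_I}{\alpha_I+\alpha_U},\qquad
a:=\frac{\alpha_I}{\alpha_U}=\frac{\lambda}{1-\lambda},\qquad
\wh\Pi:=\frac{\Pi}{\alpha_I+\alpha_U},
\]
and $Z:=Z_N/\alpha_I$, which has variance $1/\kappa$.

Trader $i\in\{I,U\}$ starts from the Pareto optimal holding of $\alpha_i\wh\Pi$ shares and buys $\alpha_i\theta_i$ more. The final holding is $\alpha_i\psi_i$, where $\psi_i:=\wh\Pi+\theta_i$, and terminal wealth is
\[
W_i=\alpha_i\big(\wh\Pi X+\theta_i(X-S)\big).
\]
The market clears when $\alpha_I\theta_I+\alpha_U\theta_U+Z_N=0$. In terms of the order flow $\chi:=\theta_I+Z$, this says
\begin{equation}\label{E:clear}
\theta_U=-a\chi.
\end{equation}

\subsection*{Price-impact equilibrium}

A \emph{price-impact equilibrium} consists of a pricing rule $S=V+m(\theta_I+Z)$, with constants $V$ and $m$, and trades $\theta_I,\theta_U$ that satisfy \eqref{E:clear} and the following conditions.
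\begin{enumerate}
\item[(i)] $\theta_I$ minimizes $\EE[e^{-W_I/\alpha_I}\mid G,Z_N]$ over $\sigma(G,Z_N)$-measurable trades, with the price responding to the trade through the rule. Moreover, $Z_N$ can be recovered from $G$ and the resulting price.
\item[(ii)] $\theta_U$ minimizes $\EE[e^{-W_U/\alpha_U}\mid S]$ over $\sigma(S)$-measurable trades, with the price held fixed.
\end{enumerate}

\cite{AR} describe the equilibrium through the cubic
\begin{equation}\label{E:cubic}
0=(1+y)^2\left(1-\frac{1-\lambda}{\lambda(1+p)}\,y\right)+\frac{\kappa p}{\lambda}\big((1-\lambda)y+1\big).
\end{equation}
Throughout, the positive variables $m$, $y$ and $t$ are linked by
\begin{equation}\label{E:vars}
y=(1+p)m,\qquad t=\frac1{1+y}=\frac{1}{1+m+mp}.
\end{equation}
Since $a/\lambda=1+a$, multiplying \eqref{E:cubic} by $at^2$ gives $0=a-m+\kappa p\,t^2(1+y+a)$. The cubic is therefore equivalent to
\begin{equation}\label{E:m}
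m-a=F(m,p),\qquad\text{where}\quad F(m,p):=\kappa p\,t\,(1+at).
\end{equation}

\begin{proposition}\label{P:root}
For $p,\kappa>0$ and $\lambda\in(0,1)$, equation \eqref{E:m} has exactly one positive solution $\wh m$, and $\wh m>a$. Thus $\wh y:=(1+p)\wh m$ is the only positive root of \eqref{E:cubic}.
\end{proposition}

The next statement is Theorem 1.2 of \cite{AR}.

\begin{theorem}\label{T:eq}
There is a price-impact equilibrium with $V=-\wh\Pi$ and $m=\wh m$. The price reveals a signal $H$, equal to $X$ plus independent Gaussian noise of precision $p_U$, where
\[
H=G+\frac{1+\wh y}{\alpha_Ip}\,Z_N,\qquad
p_U=\frac{\kappa p^2}{\kappa p+(1+\wh y)^2},\qquad
S=V+\frac{p\,\wh m}{1+2\wh y}\,(H-V).
\]
The optimal positions are
\[
\psi_I=\frac{pG-(1+p)S-\wh y\,V}{1+\wh y},\qquad \psi_U=p_UH-(1+p_U)S.
\]
\end{theorem}

\section{Indirect Utility}\label{S:utility}

\subsection*{Certainty Equivalents}

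We evaluate the insider's position before any signal is observed, through $\CE:=-\alpha_I\log\EE[e^{-W_I/\alpha_I}]$.

\begin{proposition}\label{P:CE}
In the equilibrium of Theorem \ref{T:eq},
\begin{equation}\label{E:CE}
\CE=-\frac{\alpha_I}{2}\wh\Pi^2+\frac{\alpha_I}{2}\log\big(1+\phi(p)\big),\qquad
\phi(p):=\frac{\kappa p(1+p)+\wh y^{\,2}}{\kappa(1+p)(1+2\wh y)}.
\end{equation}
\end{proposition}

\subsection*{Utility and the insider's signal precision}

We now let $p$ vary while all other parameters stay fixed. The assertions about $\phi$ and $\CE$ below form Theorem 3.2 of \cite{AR}. The assertion about $\wh m$ is our route to them.

\begin{theorem}\label{T:mono}
Fix $\kappa>0$ and $\lambda\in(0,1)$. Both $\wh m$ and $\phi$ are strictly increasing functions of $p\in(0,\infty)$. Consequently, so is the insider's certainty equivalent $\CE$ in the equilibrium of Theorem \ref{T:eq}.
\end{theorem}

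\begin{corollary}\label{C:range}
Fix $\kappa>0$ and $\lambda\in(0,1)$. For every $p>0$,
\[
\frac{a^2}{1+2a}<\kappa\,\phi(p)<\frac12\sqrt{a^2+4\kappa},
\]
and the two bounds are the limits of $\kappa\phi(p)$ as $p\to0$ and $p\to\infty$.
\end{corollary}

\section{Intuition and model's predictions}\label{S:intuition}

The original variables make the theorem look delicate. If $y$ is frozen in \eqref{E:CE}, the derivative of $\phi$ in $p$ has the sign of $\kappa-m^2$. This is negative at equilibrium whenever $\kappa\le a^2$, for example. A chain-rule proof in the variables $(p,y)$ must then show that the movement of $y$ outweighs this loss, and so it needs the size of that movement. In the weighted average every effect has the same sign, and only directions matter.

The two numbers being averaged have an economic meaning. One is the price impact $\wh m$. The other is $b=\kappa p/(1+\wh y)$, which by Theorem \ref{T:eq} is $\kappa$ times the coefficient of $G$ in the insider's demand schedule. The proof shows that both increase with $p$. Since $1/p_U=1/p+\kappa/b^2$, so does $p_U$. To summarize, in this equilibrium
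\begin{quote}
\textit{a more precise signal raises price impact, yet the insider's demand responds more strongly to her signal, the price is more informative, and she is better off.}
\end{quote}

\appendix

\section{The Equilibrium: General Case}\label{A:general}

Suppose there are $d$ risky assets with supply $\Pi\in\RR^d$. Let $X\sim N(\mu_X,P_X^{-1})$, $Z_I\sim N(0,P_I^{-1})$ and $Z_N\sim N(0,P_N^{-1})$ be independent, with symmetric positive definite precision matrices. The definitions of Section \ref{S:eq} carry over, with inner products in the wealth and a pricing rule $S=V+M(\theta_I+Z)$ for a matrix $M$. A prime denotes transposition.

Choose an orthogonal matrix $O$ such that $T:=OP_X^{1/2}$ satisfies $TP_NT'=\diag(\nu_1,\dots,\nu_d)$. Let $\wh m_j$ and $\phi_j$ denote $\wh m$ and $\phi$ for $\kappa=\alpha_I^2\nu_j$.

\begin{theorem}\label{T:multi}
Assume $P_I=pP_X$ for a scalar $p>0$. There is a price-impact equilibrium with $V=\mu_X-P_X^{-1}\wh\Pi$ and $M=T^{-1}\diag(\wh m_1,\dots,\wh m_d)(T')^{-1}$. In it,
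\[
\CE=\alpha_I\Big(\wh\Pi'\mu_X-\frac12\wh\Pi'P_X^{-1}\wh\Pi\Big)+\frac{\alpha_I}{2}\sum_{j=1}^d\log\big(1+\phi_j(p)\big),
\]
which is strictly increasing in $p$.
\end{theorem}

The multi-asset equilibrium of \cite{AR} is the case in which, in addition, $P_N=p_NP_X^{-1}$. Then every $\nu_j$ equals $p_N$, and $M=\wh mP_X^{-1}$.

\section{Proofs}\label{A:proofs}

\subsection{Proofs from Section \ref{S:eq}}

\begin{proof}[Proof of Proposition \ref{P:root}]
By \eqref{E:vars}, $t$ decreases with $m$, so $F(\cdot,p)$ is positive, continuous and decreasing. Hence $m\mapsto m-a-F(m,p)$ is continuous and strictly increasing on $(0,\infty)$. It is negative at $m=a$ and tends to $+\infty$, so it has exactly one zero, and this zero exceeds $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:eq}]
Take $V=-\wh\Pi$ and, for now, any $m>0$. A subscript $0$ means that $V$ has been subtracted, as in $X_0=X-V$. Define $\QQ$ by $d\QQ/d\PP=e^{-\wh\Pi X-\wh\Pi^2/2}$. Under $\QQ$, the triple $(X_0,Z_I,Z_N)$ has the law that $(X,Z_I,Z_N)$ has under $\PP$. For a trader with information $\G$, Bayes' rule gives
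\[
\EE\big[e^{-W_i/\alpha_i}\mid\G\big]=\EE\big[e^{-\wh\Pi X}\mid\G\big]\;\EE^{\QQ}\big[e^{-\theta_i(X_0-S_0)}\mid\G\big],
\]
and the first factor does not involve the trade. Suppose the trader's information about $X_0$ is a signal $s$, equal to $X_0$ plus independent centered Gaussian noise of precision $q$. The conditional $\QQ$-law of $X_0$ is then $N\big(\frac{qs}{1+q},\frac1{1+q}\big)$, so the trader maximizes
\begin{equation}\label{E:obj}
-\log\EE^{\QQ}\big[e^{-\theta(X_0-S_0)}\mid\G\big]
=\frac{1}{1+q}\Big(\theta\big(qs-(1+q)S_0\big)-\frac{\theta^2}{2}\Big).
\end{equation}

For the insider, $(s,q)=(G_0,p)$ and $S_0=m(\theta+Z)$. Her objective and its unique maximizer are
\begin{equation}\label{E:insider}
\frac{1}{1+p}\Big(\theta\,(pG_0-yZ)-\frac{1+2y}{2}\,\theta^2\Big),
\qquad \theta_I=\frac{pG_0-yZ}{1+2y}.
\end{equation}
The order flow is therefore
\[
\chi=\frac{p}{1+2y}\,H_0,\qquad H:=G+\frac{1+y}{p}\,Z.
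\]
As $S_0=m\chi$, the price reveals exactly $H$, and together with $G$ it reveals $Z_N$. The noise in $H$ has variance $1/p+(1+y)^2/(\kappa p^2)=:1/p_U$.

For the uninformed trader, $(s,q)=(H_0,p_U)$ and $S_0$ is given. Using $mp=y-m$, the maximizer of \eqref{E:obj} is
\[
\theta_U=p_UH_0-(1+p_U)S_0=\Big(\frac{p_U}{p}\,(1+y+m)-m\Big)\chi.
\]
Thus \eqref{E:clear} holds if and only if $(m-a)\big(\kappa p+(1+y)^2\big)=\kappa p(1+y+m)$. This simplifies to $(m-a)(1+y)^2=\kappa p(1+y+a)$, which is \eqref{E:m}. So $m=\wh m$ gives an equilibrium.

Finally, \eqref{E:insider} gives $(1+y)\theta_I=pG_0-y\chi=pG_0-(1+p)S_0$, and the stated positions follow from $\psi_i=\theta_i-V$.
\end{proof}

\subsection{Proofs from Section \ref{S:utility}}

\begin{proof}[Proof of Proposition \ref{P:CE}]
Let $y=\wh y$. The maximal value of the objective in \eqref{E:insider} is
\[
\frac{(pG_0-yZ)^2}{2(1+p)(1+2y)}.
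\]
Under $\QQ$, the variable $pG_0-yZ$ is centered Gaussian with variance $p(1+p)+y^2/\kappa$. The maximal value is therefore $\phi\,\xi^2/2$ with $\xi$ standard normal under $\QQ$, and
\[
\EE\big[e^{-W_I/\alpha_I}\big]=e^{\wh\Pi^2/2}\,\EE^{\QQ}\big[e^{-\phi\,\xi^2/2}\big]=e^{\wh\Pi^2/2}(1+\phi)^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:mono}]
By \eqref{E:vars} we have $mpt=1-(1+m)t$. Multiplying by $\kappa(1+at)/m$ gives
\begin{equation}\label{E:key}
F(m,p)=\frac{\kappa}{m}\Big(1-(1+m-a)\,t-a(1+m)\,t^2\Big).
\end{equation}
For fixed $m>a$, raising $p$ lowers $t$ and hence strictly raises $F(m,p)$. So when $p$ is raised, the increasing function $m\mapsto m-a-F(m,p)$ becomes negative at its former zero, and its zero moves to the right. Thus $\wh m$ is strictly increasing in $p$, and so is $\wh y=(1+p)\wh m$.

Now let $m=\wh m$ and $y=\wh y$, and set
\[
w:=\frac{y}{1+2y},\qquad b:=\frac{\kappa p}{1+y}=\frac{m-a}{1+at},
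\]
where the last equality is \eqref{E:m}. Then $0<w<1$ and $0<b<m$. Both $w$ and $b$ increase with $p$, because $m$ and $y$ increase and $t$ decreases. By the definition of $\phi$,
\begin{equation}\label{E:average}
\kappa\phi=\frac{\kappa p+my}{1+2y}=(1-w)\,b+w\,m.
\end{equation}
The right side is strictly increasing in $b$, in $m$ and, since $b<m$, in $w$. Hence $\phi$ is strictly increasing in $p$, and by \eqref{E:CE} so is $\CE$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:range}]
By Theorem \ref{T:mono} it suffices to find the limits, and we keep the notation of its proof. As $p\to0$, the bound $0<m-a\le\kappa p(1+a)$ from \eqref{E:m} gives $m\to a$, $y\to a$ and $b\to0$. So \eqref{E:average} tends to $a^2/(1+2a)$.

As $p\to\infty$, the bound $y>a(1+p)$ gives $t\to0$ and $w\to1/2$. By \eqref{E:m} and \eqref{E:key}, $m(m-a)<\kappa$, so $m$ increases to a finite limit $m_\infty>a$. The same two equations give $m_\infty(m_\infty-a)=\kappa$. Since $b\to m_\infty-a$, \eqref{E:average} tends to $m_\infty-a/2=\frac12\sqrt{a^2+4\kappa}$.
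\end{proof}

\subsection{Proofs from Appendix \ref{A:general}}

\begin{proof}[Proof of Theorem \ref{T:multi}]
Put $\wt X=T(X-\mu_X)$, $\wt G=T(G-\mu_X)$ and $\wt S=T(S-\mu_X)$. Let $\wt\Pi$, $\wt\theta_i$ and $\wt Z_N$ be the images of $\wh\Pi$, $\theta_i$ and $Z_N$ under $(T')^{-1}$. Since $T'T=P_X$, the triples $(\wt X_j,\wt G_j,\wt Z_{N,j})$ are independent, and the $j$th has the law of $(X,G,Z_N)$ in Section \ref{S:eq} with $p_N=\nu_j$. The pricing rule becomes $\wt S_j=-\wt\Pi_j+\wh m_j(\wt\theta_{I,j}+\wt Z_{N,j}/\alpha_I)$, and wealth becomes
\[
\frac{W_i}{\alpha_i}=\wh\Pi'\mu_X+\sum_{j=1}^d\Big(\wt\Pi_j\wt X_j+\wt\theta_{i,j}(\wt X_j-\wt S_j)\Big).
\]
Use the trades of Theorem \ref{T:eq} in each coordinate. The market clears, and $G$ and $S$ reveal $Z_N$. Given either trader's information, the $\wt X_j$ are independent and have their one-asset conditional laws. Each conditional objective is therefore a positive constant times a product of $d$ positive one-asset objectives, so the trades are optimal.

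By independence, $\CE$ is $\alpha_I\wh\Pi'\mu_X$ plus the sum of the $d$ certainty equivalents \eqref{E:CE}. This is the stated formula, because $\sum_j\wt\Pi_j^2=\wh\Pi'P_X^{-1}\wh\Pi$. The $\nu_j$ do not depend on $p$, so Theorem \ref{T:mono} applies to each $\phi_j$.
\end{proof}

\end{document}
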